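# Exact Option Transfer from a Coarse Model with a Control Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstract options let an agent plan once and act in many environments. They must be grounded in each environment, however, and groundings estimated from samples carry errors that accumulate with use. We show that these errors can be avoided altogether. We consider finite environments with a known state abstraction, episodes with a bounded number of option calls, and a planner that sees only abstract outcomes. Suppose we have a model of the environment, accurate to within $\rho^{O(1)}$, in which the outcome distribution of every abstract option can be shifted by a margin $\rho$ in every direction. Then, after a random number of trial runs with polynomial mean, the options can be executed so that the planner's entire infinite interaction has *exactly* the distribution prescribed by the abstract model. Neither the model nor the margin can be dropped. Without them, if the abstract model can be realised at all, $N$ trial runs give total variation error at most $e^{-r(N)}$ over the infinite interaction, for any chosen $r(N)=o(N)$ and all large $N$. An exponential rate is impossible in this generality.

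## 1 Introduction

Temporal abstraction [Sutton et al., 1999] and state abstraction [Li et al., 2006] allow a reinforcement learning (RL) agent to replace a large environment by a small model. Han and Tschiatschek [2022] combine the two for transfer. They describe an option by its successor features, ground it in a new environment by feature matching, and plan in an abstract model related to the environment by a *successor homomorphism*.

When the new dynamics are uncertain, the match has to be computed from data. A grounding estimated from $N$ samples typically misses its target by about $N^{-1/2}$, and a planner that calls it often enough will notice. Guarantees for abstractions accordingly take an error per call as given and bound its effect on values. In this paper we ask whether the error is necessary: *can an agent that never knows the dynamics exactly make the environment follow the abstract model exactly, and forever?*

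A small case shows the difficulty. Two options succeed with unknown probabilities near $0.4$ and $0.6$, and the abstract option should succeed with probability $1/2$. After finitely many trials, the agent must keep choosing between the two so that the results are independent fair bits. It may not discard or alter any result.

We prove that this is possible for whole abstract models. The environment is finite, the state abstraction is known, and an episode contains at most $H$ option calls. The agent may first make trial runs from states of its choice.

- **Exact transfer (Theorem 1).** Given a model with control margin $\rho$ and accuracy $\rho^{O(1)}$, polynomially many trial runs in expectation make the infinite interaction with any planner identical in law to its interaction with the abstract model.
- **Transfer from realisability alone (Theorem 2).** If an agent that knew the dynamics could realise the abstract model, then $N$ trial runs achieve total variation error $e^{-r(N)}$, for any chosen $r(N)=o(N)$ and all large $N$.
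- **Limits (Theorem 3).** Exactness can fail without the model, without the margin, with a bounded number of trials, or without feedback during execution. The rate in Theorem 2 cannot be made exponential.

These guarantees concern what the planner sees, averaged over the trial runs and the agent's private randomness. They bound samples, and we make no claim about running time.

The construction relies on the fact that abstraction hides which ground option was run. This hidden choice is a private sample that carries information about the dynamics. A replay buffer gives an almost exact grounding and produces such samples as it runs. A Bernoulli factory spends a few of them to cancel the remaining error. Finally, a feedback rule keeps the stock of samples sufficient along every possible sequence of outcomes.

## 2 Background

**Markov Decision Processes and Options.** The *target* environment has finite sets of states $\mathcal S$ and actions $\mathcal A$, an unknown transition kernel $P$, and a discount factor $\gamma\in(0,1)$. An option $o$ started in $s$ runs for a random time $T\ge1$. Its discounted dynamics are $P^o_{s,s'}=\mathbb E[\gamma^T\mathbb 1\{S_T=s'\}]$.

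**Successor Features (SF).** Given known features $\theta(s,a)\in\mathbb R^d$, the SF of an option is $\psi^o_s=\mathbb E\sum_{t<T}\gamma^t\theta(S_t,A_t)$ [Barreto et al., 2017]. After shifting, scaling and adding a slack coordinate, we may assume that every $\theta(s,a)$ is a probability vector.

**Successor Homomorphisms.** An abstract $\psi$-SMDP has finite sets of states $\bar{\mathcal S}$ and options $\bar{\mathcal O}$, with dynamics $\bar P$ and features $\bar\psi$. We assume that it is known, as is a state map $f:\mathcal S\to\bar{\mathcal S}$. An exact successor homomorphism provides, for each $s$ and each $\bar o$ available in $f(s)$, a ground option $o$ with
$$\psi^o_s=\bar\psi^{\bar o}_{f(s)},\qquad \sum_{s'\in f^{-1}(\bar s')}P^o_{s,s'}=\bar P^{\bar o}_{f(s),\bar s'}\quad\text{for all }\bar s'. \tag{1}$$

**Notation.** Distributions are row vectors, $e_y$ is a unit vector, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|_\infty$ for the largest absolute entry and TV for total variation distance.

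## 3 Options as Outcome Distributions

In this section we express (1) as an equality of distributions. We then ground a single abstract option at a single state.

### 3.1 Outcomes of Successor Options

We read the discount as random stopping. After each primitive step from $(s,a)$, the run is stopped with probability $1-\gamma$, and its *outcome* is then a feature index drawn from $\theta(s,a)$. If the option terminates in $s'$ without being stopped, the outcome is $f(s')$.

Index $j$ thus has probability $(1-\gamma)(\psi^o_s)_j$, and $\bar s'$ has probability $\sum_{s'\in f^{-1}(\bar s')}P^o_{s,s'}$. Condition (1) says that the outcome has the known law
$$q=\big((1-\gamma)\bar\psi^{\bar o}_{f(s)},\ \bar P^{\bar o}_{f(s),\cdot}\big).$$

**Definition 3.1 (Cell, Margin, Model).** A *cell* is a pair $(s,\bar o)$ with $\bar o$ available in $f(s)$. It comes with a known finite library of ground options and a known set $Y$ containing their possible outcomes. Their outcome laws $p_o$ are unknown.

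- The cell is *realisable* if $q\in\operatorname{conv}\{p_o\}$.
- It has *margin* $\rho\in(0,1/2]$ if this hull contains every $q'\in\mathbb R^Y$ with $\sum_yq'(y)=1$ and $\|q'-q\|_\infty\le\rho$.
- A *model of accuracy* $\delta$ consists of known laws $\hat p_o$ on $Y$ with $\|\hat p_o-p_o\|_\infty\le\delta$. Its margin is defined using the hull of the $\hat p_o$.

The library may consist of all deterministic stationary policies of the MDP augmented with a terminate action, disabled at the first step. Its mixtures then give every achievable outcome law [Puterman, 1994]. It may also be smaller, for instance the options that end on leaving a room.

A *controller* for a cell first makes an almost surely finite number of trial runs. It then serves an infinite sequence of calls, each by one run of a library option from $s$.

### 3.2 Exact Grounding

**Proposition 1.** *There is an absolute constant $C$ such that the following holds. Given a model of a cell with margin $\rho$ and accuracy $\rho^C$, there is a controller that makes at most $\rho^{-C}$ trial runs in expectation and whose served outcomes are exactly i.i.d. with law $q$.*

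We describe the controller here and give the proof in Appendix A.1. Let $Y=\{1,\dots,k\}$ with $k\ge2$, as $k=1$ is trivial. The margin forces $q(y)\ge\rho$, and hence $k\le1/\rho$. It also provides $k$ mixtures of library options, the *base options*, whose laws in the model are
$$\hat p_a=q+\rho(e_a-\mathbf 1/k).$$
Their true laws are denoted $p_a$.

**Coins.** The *probe* runs a uniformly random base option. Given that its outcome is $y$, the option it chose has law
$$v_y(a)=p_a(y)\Big/\sum_bp_b(y).$$
We call a sample from $v_y$ a *coin of type $y$*.

**Replay.** A buffer consists of slots, each holding an option and labelled by an outcome. To imitate a law $q'$, draw a request $y^*\sim q'$ and pick a uniformly random slot labelled $y^*$. Run its option and overwrite the label with the new outcome. By reversibility, the outcomes behave like the requests, except on a rare set of buffer states. The controller has $k$ buffers, which imitate known laws $q^1,\dots,q^k$ surrounding $q$.

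**Paid steps.** Occasionally the controller spends coins on a step that cancels the error of replay exactly.

**The stack.** Coins are stored on a stack whose types cycle through $Y$. Let $\tau(w)$ be the type needed next at height $w$. The controller aims at a slightly tilted law $q_w$ that depends on the height. The tilts average to zero. They also ensure that, conditionally on any outcome, the stack is high enough to continue.

> **Algorithm 1: Exact Grounding (one call)**
>
> *Memory:* $k$ buffers, integers $W,D\ge0$, and a stack of $W+D$ coins.
>
> 1. Write $q_W$ as a mixture of $q^1,\dots,q^k$ and draw a component $j$.
> 2. If $D=0$, make a free (replay) step with buffer $j$. Otherwise pop $D$ coins and make a paid step with buffer $j$.
> 3. If the step returned a coin of type $\tau(W)$, push it.
> 4. Draw a new pair $(W,D)$ from the outcome and the current height, and discard coins down to height $W+D$.

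### 3.3 Grounding without a Model

**Proposition 2.** *Let $r(N)=o(N)$. There are controllers using at most $N$ trial runs such that, if the cell is realisable, the infinite sequence of served outcomes is within TV distance $e^{-r(N)}$ of an i.i.d. sequence with law $q$, for all large $N$. How large $N$ must be may depend on the true laws.*

This controller works in blocks. It plays a block of options drawn from the correct but unknown mixture. It then uses these hidden choices, sorted by outcome, to generate a longer block from the same mixture (Appendix A.2).

## 4 Transfer with Successor Homomorphism

We now transfer a whole abstract $\psi$-SMDP. An *executor* first makes an almost surely finite number of trial runs. Each runs a ground option, possibly a single action, from a state of its choice.

A *planner* then interacts with the target for infinitely many episodes. An episode starts in a state drawn independently from a fixed distribution. It ends when a run is stopped or after $H$ calls. The planner chooses abstract options by any rule based on past abstract states, calls and outcomes. The executor sees the ground trajectory and serves each call by one run of a library option.

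**Definition 4.1 (Gap).** The *transcript* is the infinite sequence of abstract states, calls and outcomes. The *gap* of an executor is the supremum, over planners, of the TV distance between the transcript in the target and the transcript in the abstract model with the same law of abstract start states.

**Theorem 1.** *Suppose that every cell has a model with margin $\rho$ and accuracy $\rho^C$, with $C$ as in Proposition 1. Then there is an executor with gap zero that makes at most $H|\mathcal S||\bar{\mathcal O}|\rho^{-C}$ trial runs in expectation.*

Gap zero transfers every statement about the law of the transcript. For a task $w_r$, paying $(w_r)_j/(1-\gamma)$ for outcome $j$ gives the expected discounted reward of the episode. Hence every abstract policy has exactly its abstract value on every linear task. Probabilities of temporal specifications on transcripts are preserved too, as is the behaviour of a planner that keeps learning.

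Since the required accuracy is fixed, the model can itself be learned cheaply.

**Corollary 1.** *Suppose that every cell has a known margin $\rho$, but no model is given. Then gap at most $\varepsilon$ is achievable with an expected number of trial runs at most*
$$\rho^{-O(1)}\Big(H|\mathcal S||\bar{\mathcal O}|+\frac{|\mathcal S||\mathcal A|\,(|\mathcal S|+\log(|\mathcal A|/\varepsilon))}{(1-\gamma)^2}\Big).$$

**Theorem 2.** *Let $r(N)=o(N)$. There are executors using at most $N$ trial runs and no model such that, on each target whose cells are all realisable, the gap is at most $e^{-r(N)}$ for all sufficiently large $N$.*

The proofs are in Appendix A.3.

## 5 Limits of Exact Transfer

The conditions above are needed even in very small environments.

**Theorem 3.** *The following hold for targets with one cell, two library options, at most three outcomes and $H=1$.*

- *(a) Without a model, no executor has gap zero on all targets with margin $1/10$.*
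- *(b) There is a model in which $q$ is the midpoint of two distinct option laws, such that for every $\delta>0$ no executor has gap zero on all realisable targets within $\delta$ of it.*
- *(c) Under the hypotheses of Theorem 1, an executor limited to $N$ trial runs has worst-case gap at least $e^{-O(N+1)}$. An executor that ignores the results of its served runs has worst-case gap $1$.*
- *(d) No sequence of executors with $N$ trial runs has a gap that decays exponentially in $N$ on every realisable target.*

The proof is in Appendix A.4.

## 6 Related Work

Our setting comes from Han and Tschiatschek [2022]. They bound the value lost to an approximate successor homomorphism and study unknown dynamics experimentally.

**Abstraction and Transfer.** SMDP homomorphisms are due to Ravindran and Barto [2003], and Abel et al. [2020] give value bounds for joint state and option abstractions. Brantley et al. [2021] match feature expectations with a known model. The closest learning result is that of Cipollone et al. [2025], who learn approximate realisations of an abstract model with PAC guarantees. Their notion of realisability is one-sided and they also treat exploration, but their conclusion concerns near-optimal values. Hanna and Stone [2017] transform actions to align a simulator with reality. To our knowledge, no earlier result in this line gives equality in law of infinite transcripts under uncertain dynamics.

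**Exact Sampling.** Bernoulli factories sample exactly from a function of an unknown distribution [Keane and O'Brien, 1994; Nacu and Peres, 2005]. Dughmi et al. [2017] use them to remove estimation error in mechanism design. A factory alone would ground an option exactly, but it would need new trial runs for as long as calls arrive. Ours uses the Poisson estimator [Beskos et al., 2006]. The conversion step in Proposition 2 is an exponentially accurate form of the comparison of experiments by Fisher information [Le Cam, 1986], and is related to sample amplification [Axelrod et al., 2022]. Sampling from the positive part of a signed kernel follows Lou et al. [2024].

**Reversible Queues.** The prototype of our construction is Burke's [1956] theorem: the departures of a stationary M/M/1 queue are Poisson at the arrival rate, whatever the stable service rate. Our buffer law is the product form of a closed multiclass network [Kelly, 1979]. The law of our stack height has Pollaczek–Khinchine form.

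## 7 Conclusion

With a coarse model and a control margin, an abstract $\psi$-SMDP can be transferred to an uncertain environment with no error visible at the abstract level, over infinitely many bounded episodes. Realisability alone gives a nearly exponentially small error. It remains open whether the executors can be made computationally efficient, and whether the bound on the number of calls per episode can be removed.

## References

- D. Abel, N. Umbanhowar, K. Khetarpal, D. Arumugam, D. Precup, M. Littman. Value preserving state-action abstractions. *AISTATS*, 2020.
- B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.
- A. Barreto et al. Successor features for transfer in reinforcement learning. *NeurIPS*, 2017.
- A. Beskos, O. Papaspiliopoulos, G. Roberts, P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.
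- K. Brantley, S. Mehri, G. Gordon. Successor feature sets: generalizing successor representations across policies. *AAAI*, 2021.
- P. Burke. The output of a queuing system. *Operations Research*, 1956.
- R. Cipollone, L. Iocchi, M. Leonetti. Realizable abstractions: near-optimal hierarchical reinforcement learning. arXiv:2512.04958, 2025.
- S. Dughmi, J. Hartline, R. Kleinberg, R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.
- D. Han, S. Tschiatschek. Option transfer and SMDP abstraction with successor features. *IJCAI*, 2022. arXiv:2110.09196.
- J. Hanna, P. Stone. Grounded action transformation for robot learning in simulation. *AAAI*, 2017.
- M. Keane, G. O'Brien. A Bernoulli factory. *ACM TOMACS*, 1994.
- F. Kelly. *Reversibility and Stochastic Networks*. Wiley, 1979.
- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
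- L. Li, T. Walsh, M. Littman. Towards a unified theory of state abstraction for MDPs. *ISAIM*, 2006.
- M. Lou, G. Bresler, A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.
- Ş. Nacu, Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- B. Ravindran, A. Barto. SMDP homomorphisms: an algebraic approach to abstraction in semi-Markov decision processes. *IJCAI*, 2003.
- R. Sutton, D. Precup, S. Singh. Between MDPs and semi-MDPs. *Artificial Intelligence*, 1999.

## A Appendix

### A.1 Proof for Proposition 1

Let $M$ be the matrix with rows $p_a$, and let hats denote values in the model. Throughout this proof, $c>0$ and the constants in $O(\cdot)$ are absolute. Since $\rho\le1/2$, they can be absorbed into powers of $\rho$.

We have $\hat M=\rho I+J$, where every row of $J$ equals $q-\rho\mathbf 1/k$. As $J^2=(1-\rho)J$, the inverse is $\hat M^{-1}=(I-J)/\rho$. So the entries of $\hat M$ are at least $\rho/2$, and the rows of $\hat M^{-1}$ have $\ell_1$ norm at most $2/\rho$.

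***Step 1: A factory that fixes its demand in advance.***

For $0<r\le1$, call a finite family of real rational functions $g_\omega(M)$ *$r$-flat* if $g_\omega(\hat M)>0$ and
$$\sum_\omega g_\omega(M)=1,\qquad |g_\omega(M)-g_\omega(\hat M)|\le g_\omega(\hat M)/2$$
for all complex $M$ with unit row sums and $\|M-\hat M\|_\infty\le r$.

*Claim. For an $r$-flat family there is a procedure that outputs $\omega$ with probability exactly $g_\omega(M)$ whenever $\|M-\hat M\|_\infty\le(\rho r)^{O(1)}$. It uses $G\ge1$ coins of each type. The number $G$ is drawn before any coin is seen, from a law depending only on $k,\rho,r$, and $\mathbb EG^2\le(\rho r)^{-O(1)}$.*

Let $V$ be the matrix with rows $v_y$, and let $\bar p=\frac1k\sum_ap_a$. Then $p_a(y)=k\bar p(y)v_y(a)$, and summing over $y$ gives $\bar p=\frac1k\mathbf 1V^{-1}$. These formulas express $M$ as a rational function of the $k^2$ entries of $V$, with unit row sums identically.

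Since $\hat V=\operatorname{diag}(kq)^{-1}\hat M^\top$ has an inverse of size $\rho^{-O(1)}$, a complex polydisc of radius $r_1=r\rho^{O(1)}$ about $\hat V$ is mapped into $\|M-\hat M\|_\infty\le r$. Expand $g_\omega=\sum_mg_{\omega,m}(V-\hat V)^m$ over multi-indices $m$. Cauchy's estimate and the normalisation give
$$|g_{\omega,m}|\le\tfrac12g_{\omega,0}\,r_1^{-|m|},\qquad\sum_\omega g_{\omega,m}=0\qquad(m\ne0). \tag{2}$$

We next build a small unbiased estimator of one entry $\Delta=v_y(a)-\hat v_y(a)$, assuming $|\Delta|\le\delta_1$. Coins of type $y$ give independent variables $Z_l=\mathbb 1\{\text{coin}=a\}-\hat v_y(a)$ in $[-1,1]$ with mean $\Delta$. For real $\xi\ne0$, let $\Lambda=\sqrt{\xi^4+\xi^2}$ and draw $L\sim\operatorname{Poisson}(\Lambda)$. Then
$$e^{\Lambda-\xi^2}\prod_{l=1}^L\frac{\xi^2+i\xi Z_l}{\Lambda}$$
has mean $e^{i\xi\Delta}$ and modulus at most $e^{1/2}$.

Fix a smooth compactly supported function equal to $x$ on $[-1,1]$, and write it as $\int\varphi(u)e^{iux}du$. The function $\varphi$ decays faster than every power. Draw $u$ with density $|\varphi|/\|\varphi\|_1$ and use the estimator above with $\xi=u/\delta_1$. Multiply by $\delta_1\|\varphi\|_1\varphi(u)/|\varphi(u)|$ and take the real part. The result has mean $\Delta$ and modulus at most $c_0\delta_1$, where $c_0=e^{1/2}\|\varphi\|_1$. Also $\mathbb EL^2=O(\delta_1^{-4})$.

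Now put $t=1/(2k^2)$ and $\delta_1=tr_1/c_0$. The accuracy assumed in the claim ensures $\|V-\hat V\|_\infty\le\delta_1$. Draw $m$ with probability $\Pr(m)=(1-t)^{k^2}t^{|m|}\ge t^{|m|}/2$. Multiplying $|m|$ independent estimators gives an unbiased estimator $Z^{(m)}$ of $(V-\hat V)^m$ with $|Z^{(m)}|\le(tr_1)^{|m|}$. By (2), the numbers
$$g_{\omega,0}+\mathbb 1\{m\ne0\}\,g_{\omega,m}Z^{(m)}/\Pr(m)$$
form a probability vector. Its mean is $(g_\omega(M))_\omega$, so we output a sample from it. Let $G$ be one plus the sum of the Poisson sample sizes. All of these can be drawn first, and $\mathbb E|m|^2=O(1)$. This proves the claim.

***Step 2: Replay is exact outside a rare set.***

Buffer $j$ has $n$ slots for each base option $a\ne j$ and $n$ slots for the probe. Let $B$ be the matrix of these $k$ laws, that is, $M$ with row $j$ replaced by $\bar p$. The rows of $\hat B^{-1}$ have $\ell_1$ norm at most $(2/\rho)(2k)\le4/\rho^2$. The buffer imitates the average row of $\hat B$,
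$$q^j=q-\tfrac\rho k(e_j-\mathbf 1/k).$$

Write $b_l$ for the law of the option in slot $l$. For a label vector $x\in Y^{kn}$ with $N_y(x)$ labels equal to $y$, define the probability
$$\pi^j_M(x)\ \propto\ \prod_lb_l(x_l)\prod_y\frac{N_y(x)!}{q^j(y)^{N_y(x)}}.$$
We drop the superscript on $\pi$ until Step 4. If $x$ and $x'$ agree outside slot $l$, with $x_l=y^*$ and $x'_l=y$, then
$$\pi_M(x)\frac{q^j(y^*)}{N_{y^*}(x)}\,b_l(y)=\pi_M(x')\frac{q^j(y)}{N_y(x')}\,b_l(y^*).$$
Sum over $y^*$. A replay started from $x\sim\pi_M$ uses slot $l$, has outcome $y=x'_l$ and ends in $x'$ with probability
$$q^j(y)\,\pi_M(x')/N_y(x'). \tag{3}$$

Call $x$ *good* if every label occurs in at least $\rho n/6$ probe slots, and *bad* otherwise. We show that
$$\hat\pi(\text{bad})\le3k\,e^{-c\rho^4n}. \tag{4}$$
The law $\hat\pi$ is the $x$-marginal of the density proportional to $e^{-\langle q^j,t\rangle}\prod_l\hat b_l(x_l)t_{x_l}$, where $t\in\mathbb R^k_+$ is a column vector. Summing over $x$ shows that the coordinates of $\hat Bt/k$ are independent $\operatorname{Gamma}(n+1)$ variables conditioned on $t\ge0$.

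Without the conditioning, all of them lie within a factor $1\pm\rho^2/8$ of $n+1$, except with probability $2ke^{-c\rho^4n}$. As $\hat B$ has unit row sums, this event implies $t_y/(k(n+1))\in[1/2,3/2]$ for all $y$. The conditioning therefore only increases its probability.

Given such a $t$, the probe slots are independent, and each has label $y$ with probability $q(y)t_y/\langle q,t\rangle\ge\rho/3$. A Chernoff bound gives (4).

***Step 3: Paid steps remove the remaining error.***

Let $\alpha=\rho/(6k)$. A step returns an outcome $y$, a new buffer $x$, and a value $z$ that is either a coin or the empty symbol $\bot$. We want it to have the law
$$T_M(y,x,z)=q^j(y)\,\pi_M(x)\cdot\begin{cases}\alpha\,v_y(z),&z\ne\bot,\\1-\alpha,&z=\bot.\end{cases} \tag{5}$$

A *free step* makes a replay, running the probe instead if the request finds no slot. It *fails* if the request found no slot or the new buffer is bad. On failure it redraws the buffer from $\hat\pi$ and returns $z=\bot$.

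If it does not fail and the slot was a probe slot, it returns the probe's choice as a coin with probability $\alpha N_y/h_y$. Here $N_y$ and $h_y$ count the slots and the probe slots labelled $y$ in the new buffer, and goodness makes this probability at most $1$. In all other cases $z=\bot$.

By (3), a free step from $\pi_M$ has the law
$$F_M(y,x,z)=T_M(y,x,z)\,\mathbb 1\{x\text{ good}\}+E_M(y)\,\hat\pi(x)\,\mathbb 1\{z=\bot\},$$
where
$$E_M(y)=q^j(y)\,\pi_M(\text{bad},N_y\ge1)+\bar p(y)\sum_{y^*}q^j(y^*)\,\pi_M(N_{y^*}=0).$$

We make a free step with probability $1-\eta$ and a paid step otherwise. To obtain (5), the paid step must have the law $R_M=(T_M-(1-\eta)F_M)/\eta$. Let $\chi=1$ on good buffers and $\chi=1/\eta$ on bad ones. Then
$$R_M(y,x,z)=\chi(x)T_M(y,x,z)-\tfrac{1-\eta}\eta E_M(y)\,\hat\pi(x)\,\mathbb 1\{z=\bot\}.$$

Take $\zeta=\rho^{C_1}$ for a large absolute $C_1$, and set
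$$r=\zeta\rho^2/n,\qquad\eta=3ke^{-c\rho^4n}/(\zeta\rho).$$
Let $M$ be complex with unit row sums and $\|M-\hat M\|_\infty\le r$. The entries of $B$ and $V$ are within a factor $1+O(r/\rho)$ of their values in the model. Since $knr/\rho\le\zeta$, we get $\pi_M=(1+O(\zeta))\hat\pi$ and $T_M=(1+O(\zeta))\hat T$ pointwise.

All events appearing in $E_M$ consist of bad buffers, so (4) gives $|E_M(y)|/\eta=O(\zeta\rho)$. Also $\hat T(y,x,\bot)\ge\rho\hat\pi(x)/4$ and $\sum_x\chi(x)\hat\pi(x)=1+O(\zeta)$. Hence
$$R_M=(1+O(\zeta))\,\chi\hat T,\qquad R_M(y):=\sum_{x,z}R_M(y,x,z)=(1+O(\zeta))\,q^j(y).$$

Let $\lambda(M)=(R_M(y))_y\,M^{-1}$. Its entries sum to one and differ by $O(\zeta/\rho)$ from those of $q^j\hat M^{-1}$. The latter equal $k^{-2}$ or $k^{-1}+k^{-2}$, so they are at least $\rho^2$. Therefore each of the functions
$$g_\omega(M)=\lambda_a(M)\prod_y\frac{R_M(y,x^y,z^y)}{R_M(y)},\qquad\omega=\big(a,(x^y,z^y)_{y\in Y}\big),$$
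is within a factor $1+O(\zeta/\rho^3)$ of a positive constant. They sum to one, so they form an $r$-flat family when $C_1$ is large. The family $\pi_M$ is $r$-flat as well.

A *paid step* samples $\omega$ by Step 1, runs base option $a$, observes $y$, and returns $(y,x^y,z^y)$. This has law $R_M$.

Let the demand $D$ be $0$ for a free step and $kG$ for a paid step. Its law is known and is the same for all $j$. Moreover $\mathbb ED\le\eta\,(n/\rho)^{O(1)}$. Put $\kappa=\rho^3/12$. Taking $n=\lceil\rho^{-C_2}\rceil$ for a large absolute $C_2$ gives $\eta<1$ and
$$\mathbb ED\le\kappa/4,\qquad\mathbb ED^2\le\rho^{-O(1)}.$$
The accuracy needed in Step 1 is then $\rho^{O(1)}$.

To summarise, suppose the buffer has law $\pi_M$, and that $D$ and the coins are independent of it. Then the step has exactly the law (5), after averaging over $D$ and the coins spent.

***Step 4: The stack pays for the paid steps.***

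For $i\ge0$ let $g(i)=\Pr(D>i)/\kappa+\frac14\mathbb 1\{i=1\}$. Its total mass $m$ is at most $1/2$. Define the distribution
$$\nu=(1-m)\sum_{l\ge0}g^{*l},$$
where $*$ denotes convolution. Its mean is $\rho^{-O(1)}$, and $\nu\ge\nu*g$. In particular $\nu(w)\ge\nu(w-1)/4$ and $\nu(w)>0$. For $W\sim\nu$ independent of $D$, it also follows that
$$\Pr(W+D\le w)=\Pr(W\le w)-\sum_{i=0}^w\nu(w-i)\Pr(D>i)\ \ge\ \Pr(W\le w)-\kappa\nu(w). \tag{6}$$

Define the tilted laws by
$$q_w=q+\frac{A_w-A_{w-1}}{\nu(w)},\qquad A_w=\kappa\nu(w)(e_{\tau(w)}-q),\qquad A_{-1}=0.$$
We have $\|q_w-q\|_\infty\le5\kappa\le\rho/k^2$. So $q_w$ is the mixture of $q^1,\dots,q^k$ with nonnegative weights $\mathbf 1/k-\frac k\rho(q_w-q)$. Also $\alpha q_w(y)\ge(\rho^2/6)(\rho/2)=\kappa$.

We show that Algorithm 1 preserves the following invariant.

> Conditionally on all past outcomes, $W\sim\nu$, the demand $D$ and the buffers $x^j\sim\pi^j_M$ are independent. Given these, the $W+D$ coins are independent with the laws of their types.

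Condition on $W=w$ and on the bottom $w$ coins. The top $D$ coins include $D/k$ of each type, so Step 3 applies. By (5), the outcome $y$ has law $q_w$, and with probability $\alpha$ the step returns an independent coin of type $y$. The buffers again have their product law, independently of the outcome and the coin.

The definition of $q_w$ telescopes:
$$\Pr(W\le w,\ y)=q(y)\Pr(W\le w)+\kappa\nu(w)\big(\mathbb 1\{y=\tau(w)\}-q(y)\big).$$
Letting $w\to\infty$ shows that $y$ has law $q$. Let $W'$ be the height after line 3. Then
$$\begin{aligned}\Pr(W'\le w,\ y)&=\Pr(W\le w,\ y)-\alpha\,\nu(w)\,q_w(y)\,\mathbb 1\{y=\tau(w)\}\\&\le q(y)\big(\Pr(W\le w)-\kappa\nu(w)\big)\\&\le q(y)\Pr(W+D\le w),\end{aligned}$$
where the last line is (6).

Thus, given any outcome $y$, the height $W'$ stochastically dominates the original law of $W+D$. It can therefore be coupled with a fresh copy $(W^+,D^+)$ of $(W,D)$ so that $W^++D^+\le W'$. Neither law depends on $M$, so the controller can draw $(W^+,D^+)$ from $(y,W')$. This is line 4. It does not inspect the buffers or the values of the coins, so the invariant is restored.

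Each outcome therefore has law $q$ given all earlier ones.

To initialise, draw $W$ and $D$, sample the buffers by Step 1, and fill the stack. The number of coins needed is drawn in advance and has mean $\rho^{-O(1)}$. A coin of type $y$ is obtained by repeating the probe until its outcome is $y$, which takes at most $2/\rho$ trial runs on average. ∎

### A.2 Proof for Proposition 2

Write $\operatorname{Poi}(u)$ for a vector of independent Poisson variables with means $u_i$.

***Step 1: Converting Poisson counts.***

*Claim. Let $U\subset(0,\infty)^\ell$ be compact. Let $\mu=(\mu_a)$ be a real rational map that is regular and positive on $U$, and suppose that*
$$\sum_a\frac{\big(\sum_i\partial_i\mu_a(u)\,u_i\phi_i\big)^2}{\mu_a(u)}<\sum_iu_i\phi_i^2\qquad\text{for all }u\in U\text{ and real }\phi\ne0. \tag{7}$$
*Then there is $c>0$ such that, for each $n$, a randomised map independent of $u\in U$ takes $\operatorname{Poi}(nu)$ to within TV distance $e^{-cn}/c$ of $\operatorname{Poi}(n\mu(u))$.*

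Call a quantity *negligible* if it is exponentially small in $n$, uniformly over $U$. We may assume that $n$ is large. For $z=\xi+i\phi\in\mathbb C^\ell$ near $0$, let $I_z(x)$ and $O_z(h)$ be the Poisson mass functions with complex means $nue^z$ and $n\mu(ue^z)$, where $ue^z$ is taken coordinatewise. With $E(z)=\sum_iu_i(e^{z_i}-1-z_i)$, we have
$$\frac{I_0(x)}{I_z(x)}=e^{nE(z)-\langle x-nu,z\rangle},\qquad\sum_h|O_z(h)|=e^{n\sum_a(|\mu_a|-\operatorname{Re}\mu_a)}.$$
A second-order expansion and (7) give constants $b,B,\beta>0$ such that
$$|e^{nE(z)}|\sum_h|O_z(h)|\le e^{n(B|\xi|^2-b|\phi|^2)}\qquad\text{for }\|\xi\|_\infty,\|\phi\|_\infty\le\beta. \tag{8}$$

Choose $\beta$ small, then $\beta_1\ll\beta$, then $\beta_2\ll\beta_1$. Define the real signed kernel
$$K_\xi(h\mid x)=(2\pi)^{-\ell}\int_{[-\beta,\beta]^\ell}\frac{O_{\xi+i\phi}(h)}{I_{\xi+i\phi}(x)}\,d\phi.$$
At $\xi_i=\log(x_i/(nu_i))$ it does not depend on $u$. Our map samples from its normalised positive part, and acts arbitrarily if this is undefined.

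Let $\mathcal X$ be the integer box $L_i\le x_i<L_i'$, with $L_i=\lfloor n(u_i-\beta_2)\rfloor$ and $L'_i=\lceil n(u_i+\beta_2)\rceil$. It has polynomially many points and contains all but a negligible part of $I_0$. We prove four facts, the first three for each $x\in\mathcal X$.

*(i) For $\|\xi\|_\infty\le\beta_1$, the quantity $I_0(x)\|K_\xi(\cdot\mid x)-K_0(\cdot\mid x)\|_1$ is negligible.* Shift the contour one coordinate at a time. On each boundary piece some $|\phi_i|$ equals $\beta$, so (8) bounds its contribution by a constant times $e^{-nb\beta^2/2}$.

*(ii) The quantity $I_0(x)\,|\sum_hK_0(h\mid x)-1|$ is negligible.* We have $\sum_hO_z(h)=1$, and the average of $1/I_{i\phi}(x)$ over $[-\pi,\pi]^\ell$ is $1$. Outside the small cube, $|e^{nE(i\phi)}|$ is negligible.

*(iii) The negative mass of $I_0(x)K_0(\cdot\mid x)$ is negligible.* Call $h$ *far* if $\|h/n-\mu(u)\|_\infty>\beta_2$. By (8), the far $h$ contribute at most
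$$\sup_\phi\ e^{-nb|\phi|^2}\,\Pr\big(\operatorname{Poi}(n|\mu(ue^{i\phi})|)\text{ is far}\big).$$
The second factor is negligible for $\phi$ in a small fixed ball, and the first is negligible outside it.

For the other $h$, consider $\Lambda(z)=n^{-1}\log(O_z(h)/I_z(x))$. When $x/n=u$ and $h/n=\mu(u)$, its gradient vanishes at $0$ and its Hessian is positive definite by (7). For small $\beta_2$ it therefore has a real critical point $\xi^*$ with $\|\xi^*\|_\infty\le\beta_1$ and uniformly positive definite Hessian $\Sigma$.

The integrand of $K_{\xi^*}$ is a positive multiple of $\exp(-\frac n2\phi^\top\Sigma\phi+O(n|\phi|^3))$. The region $|\phi|\le n^{-2/5}$ contributes at least a constant times $n^{-\ell/2}$ to the real part of its integral. For small $\beta$, the rest contributes at most $e^{-\Omega(n^{1/5})}$ in modulus. Hence $K_{\xi^*}(h\mid x)>0$. Applying (i) to each of these polynomially many $h$ proves (iii).

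*(iv) The vector $\sum_{x\in\mathcal X}I_0(x)K_0(\cdot\mid x)-O_0$ has negligible $\ell_1$ norm.* For an analytic function $g$ of one variable, summing the geometric series and taking the residue at $0$ gives
$$\sum_{x=L}^{L'-1}\int_{-i\beta}^{i\beta}g(z)e^{-xz}\frac{dz}{2\pi i}=g(0)+\int_{\Gamma_-}\frac{g(z)e^{-Lz}}{1-e^{-z}}\frac{dz}{2\pi i}-\int_{\Gamma_+}\frac{g(z)e^{-L'z}}{1-e^{-z}}\frac{dz}{2\pi i}.$$
Here $\Gamma_-$ and $\Gamma_+$ run from $-i\beta$ to $i\beta$ along the left and right halves of the boundary of the rectangle $|\xi|\le\beta_2/(2B)$, $|\phi|\le\beta$.

Apply this in each coordinate to $g(z)=O_z(h)e^{nE(z)+n\langle u,z\rangle}$. The main term is $O_0(h)$. By (8), every other integrand, summed in modulus over $h$, is at most a constant times
$$e^{n(B|\xi|^2-b|\phi|^2-\beta_2\|\xi\|_1)}\le e^{-n(b|\phi|^2+\beta_2\|\xi\|_1/2)}.$$
This is negligible because some coordinate lies on the boundary of the rectangle.

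A signed vector with total mass $m$ and negative mass $m^-$ is within $|m-1|+2m^-$ in $\ell_1$ of its normalised positive part. So (i)–(iii) allow us to replace our map by $K_0$ at negligible cost, and (iv) proves the claim.

***Step 2: Growing blocks.***

Call a set of options with law matrix $M$ *$\sigma$-regular* if:

- the laws are supported on $\operatorname{supp}q$ and are at least $\sigma$ there;
- $q=\lambda M$ with all $\lambda_a\ge\sigma$;
- $\|gM\|_2\ge\sigma\|g\|_2$ for all $g$.

We restrict $y$ to $\operatorname{supp}q$. For each number of options these matrices form a compact set. We construct a controller with $N$ trial runs per option and error at most $e^{-cN}/c$, where $c>0$ depends only on $\sigma$ and $q$.

First run each option $\operatorname{Poisson}(N/2)$ times, which exceeds the budget with exponentially small probability. The counts have law $\operatorname{Poi}(NM/2)$. Apply Step 1 to $\mu(u)=c_1\,qu^\top(uu^\top)^{-1}$. This map equals $c_1\lambda$ at $u=M$ and satisfies (7) for small $c_1$. We obtain counts with law close to $\operatorname{Poi}(n\lambda)$, where $n=c_1N/2$.

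Given counts with law $\operatorname{Poi}(n\lambda)$, serve the next calls with these options in uniformly random order. The outcomes form a block of i.i.d. draws from $q$ of Poisson length. Given the outcomes, the options are independent, and a run with outcome $y$ used option $a$ with probability $u_{ay}/q(y)$, where $u_{ay}=\lambda_ap_a(y)$.

Let $n'=(1-\sigma^3/8)n$. For each $y$, count the options used in the first $\operatorname{Poisson}(n'q(y))$ runs with outcome $y$. Too few such runs exist only with exponentially small probability. Up to this error, the counts have law $\operatorname{Poi}(n'u)$ and are independent of all outcomes so far. Convert them using
$$\mu_a(u)=\Big(1+\frac{\sigma^3}2\Big)\sum_yq(y)\frac{u_{ay}}{\sum_bu_{by}}.$$

To check (7), let $(a,y)\sim u$, and put $\phi^\circ=\phi-\mathbb E[\phi\mid y]$ and $g(a)=\mathbb E[\phi^\circ\mid a]$. The left side of (7) is $(1+\sigma^3/2)\mathbb Eg^2$. Regularity gives
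$$\mathbb E\big(\mathbb E[g\mid y]\big)^2\ge\|(\lambda_ag(a))_aM\|_2^2\ge\sigma^3\,\mathbb Eg^2.$$
Since $\mathbb Eg^2=\mathbb E[(g-\mathbb E[g\mid y])\phi^\circ]$, Cauchy–Schwarz yields $\mathbb Eg^2\le(1-\sigma^3)\mathbb E\phi^2$. This proves (7).

Up to an exponentially small error, the new counts have law $\operatorname{Poi}(n''\lambda)$ and are independent of past outcomes, where $n''=(1+\sigma^3/2)n'\ge(1+\sigma^3/4)n$. Repeat forever, continuing arbitrarily after a shortage or an empty block. The block sizes grow geometrically, so the errors sum to at most $e^{-cN}/c$.

***Step 3: Selecting the options.***

Fix $t>0$ and spend half the budget estimating the library laws. Choose a smallest subset whose estimated hull is within $t$ of $q$ in $\|\cdot\|_\infty$.

Suppose that all estimates are accurate to $t$, and that $2t$ is below every nonzero distance from $q$ to the true hull of a subset. Then the chosen subset is a smallest one whose true hull contains $q$. By minimality, its laws are linearly independent, have positive weights in $q$, and are supported on $\operatorname{supp}q$. Mix each chosen option with weight $t$ on the uniform mixture of the subset. For small enough $t$, the resulting options are $t^2$-regular.

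By Hoeffding's inequality and Step 2, the total error is at most $e^{-c(t)N}/c(t)$. The constant $c(t)>0$ does not depend on the true laws, and the bound holds once $t$ is below a threshold that does. Let $t=t_N$ tend to zero so slowly that this bound is at most $e^{-r(N)}$ for large $N$. ∎

### A.3 Proofs for Theorems 1 and 2 and Corollary 1

Use an independent controller for each cell and each position $h\le H$ within an episode. There are at most $K=H|\mathcal S||\bar{\mathcal O}|$ of them. We claim that if each outcome sequence is within TV distance $\varepsilon$ of i.i.d., then the gap is at most $K\varepsilon$. This needs an argument, because terminal ground states may be correlated with a controller's later outcomes.

Generate each controller's infinite sequence of runs in advance, and suppose first that $\varepsilon=0$. Fix a finite transcript. Its probability is the planner's factor times the probability that the environment gives the recorded responses to the recorded calls. Let $\mathcal E_0$ be the event that the abstract start states match, and let $\mathcal E_h$ be the event that all outcomes at position $h$ match.

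Condition on the start states and on all runs of the controllers at positions below $h$. On $\mathcal E_0\cap\dots\cap\mathcal E_{h-1}$, these determine the ground state at position $h$ in every episode. They therefore determine which entries of the position-$h$ sequences are read. These entries are distinct, and their outcomes are independent of each other and of the conditioning. So the conditional probability of $\mathcal E_h$ is the product of the corresponding abstract probabilities.

Multiplying over $h$ shows that every finite transcript has its abstract probability. Hence the laws of the infinite transcripts agree.

For $\varepsilon>0$, a maximal coupling changes each sequence, on an event of probability at most $\varepsilon$, into one with exactly i.i.d. outcomes. A union bound proves the claim.

Theorem 1 now follows from Proposition 1. Theorem 2 follows from Proposition 2, with $\lfloor N/K\rfloor$ runs per controller and the rate $r'(n)=\log K+\max_{N<K(n+1)}r(N)=o(n)$.

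For Corollary 1, let $\delta=(\rho/2)^C$ and sample each state-action pair
$$O\Big(\frac{|\mathcal S|+\log(|\mathcal A|/\varepsilon)}{(1-\gamma)^2\delta^2}\Big)$$
times. By Hoeffding's inequality and a union bound over subsets of $\mathcal S$, all empirical transition laws are within TV distance $(1-\gamma)\delta$ of the truth, with probability at least $1-\varepsilon/2$. A run lasts at most $1/(1-\gamma)$ steps on average, so coupling shows that the induced model has accuracy $\delta$. Comparing support functions shows that its margin is at least $\rho-\delta\ge\rho/2$. Now apply Theorem 1.

To bound the cost when the model is wrong, skip the initialisation if the model lacks this margin. Otherwise cap it at $O((L+\log(1/\varepsilon))/\rho)$ runs, where $L$ is the total number of coins needed. Under an accurate model the cap is reached with probability at most $\varepsilon/2$. ∎

### A.4 Proof for Theorem 3

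Take $\gamma=0.95$ and a single constant feature. From the start state, option $a\in\{1,2\}$ takes action $a$. It moves either to an absorbing exit, where it terminates, or to an absorbing trap, where it stays until stopped. Each exit is its own abstract state, and outcome $1$ is an exit. All outcome laws with entries at least $0.1$ arise in this way, with transition probabilities bounded away from zero.

A trial run contains at most one transition whose law depends on the target. So on the event that the trials end within $N$ runs, the laws of the executor's state in two such targets have a bounded density ratio.

***Parts (a) and (b).*** Suppose that two targets $p,p'$ satisfy $p_a(1)p'_a(1)\ge b^2$ for both options, with $b>q(1)$. Choose $N$ so that the trials end within $N$ runs with positive probability.

Fix the trial results and all private randomness. As long as every outcome is $1$, the executor plays the same sequence $a_1,a_2,\dots$ in both targets, and
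$$\prod_{t\le T}p_{a_t}(1)+\prod_{t\le T}p'_{a_t}(1)\ge2b^T.$$
By the bounded density ratio, the two probabilities of seeing $T$ ones sum to at least $cb^T$, with $c>0$ independent of $T$. Gap zero in both targets would make this sum $2q(1)^T$, a contradiction for large $T$.

For (a), take two outcomes with $q(1)=1/2$. Let $(p_1(1),p_2(1))$ be $(0.9,0.4)$ in one target and $(0.4,0.9)$ in the other. Then $b=0.6$ works.

For (b), let $q$ be uniform on three outcomes. For small $\Delta$, put
$$w=(\Delta,\ 0.1-\Delta,\ -0.1),\qquad p_1=q+(\tfrac12+\Delta)w,\qquad p_2=q-(\tfrac12-\Delta)w.$$
These targets are realisable and converge to the model $\Delta=0$. For the pair of targets $\pm\Delta$, both products equal $\frac19+\frac5{12}\Delta^2+\Delta^4>q(1)^2$.

***Part (c).*** Take two outcomes with $q(1)=1/2$, $p_2(1)=0.4$ and $p_1(1)=p\in[0.6-\delta,0.6+\delta]$. For a small constant $\delta$, the hypotheses of Theorem 1 hold.

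With at most $N$ trial runs, the probability $g(p)$ of choosing option $1$ at the first call is a polynomial of degree at most $N$. The bias of the first outcome is $g(p)(p-0.4)-0.1$. This polynomial has degree at most $N+1$ and equals $-0.1$ at $p=0.4$. By Chebyshev's bound on the growth of polynomials, its modulus is at least $0.1(\delta/0.4)^{N+1}$ somewhere on the interval.

Now suppose that the executor ignores its served runs. By the strong law, outcome $1$ has limiting frequency $1/2$ only if option $1$ has limiting frequency $0.1/(p-0.4)$, up to a null event. These events are disjoint for distinct $p$. Since the trials end almost surely, the laws of the option sequence under different $p$ are mutually absolutely continuous. So for all but countably many $p$ the required event is null, and the gap is $1$.

***Part (d).*** Use the same family with $p\ge1/2$. A gap of at most $e^{-cN}$ at $p=1/2$ forces $1-g(1/2)\le10e^{-cN}$. A change of measure gives
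$$1-g(\tfrac12+\Delta)\le10\,(1+O(\Delta))^Ne^{-cN},$$
which tends to zero for a small fixed $\Delta>0$. On this realisable target the bias of the first outcome tends to $\Delta$, so the gap does not tend to zero. ∎
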